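\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\St}{\operatorname{St}}

\title{\textbf{Sharp limits on the guaranteed gain of superiorization for
black-box Dynamic String-Averaging in finite dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a reduction of a convex objective function can be
guaranteed by superiorizing the General Dynamic String-Averaging (GDSA) method.
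The space is finite-dimensional, the input operators are black boxes which need
not have a common fixed point, the control is $\limsup$-admissible, and the
target set $C$ is nonempty and bounded. Let $\Delta$ be the amount by which the
objective value at the unperturbed limit exceeds the minimum over $C$, and let
$\psi\ge0$ be nondecreasing with $\psi(t)\le\kappa t$ for some $\kappa<1$. A gain
of $\psi(\Delta)$ can be guaranteed on all such problems by summable negative
subgradient steps only if $\psi=0$. It can be guaranteed by summable
perturbations in arbitrary directions if and only if $\psi(t)=O(t^2)$, and by an
arbitrary convergent method if and only if $\psi(t)=o(t)$, as $t\downarrow0$. The
negative statements cover almost sure guarantees of adaptive randomized methods,
and hold already for alternating projections between two disjoint convex sets in
$\R^4$. We also prove that a black-box method whose iterates always converge to a
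minimizer of a convex function over the nonempty bounded fixed point set of a
firmly nonexpansive operator on $\R^n$ exists if and only if $n\le2$.
\end{abstract}

\section{Introduction}

The Superiorization Methodology (SM) starts from an algorithm which converges to
a point $x$ of a target set $C$, and perturbs it in order to lower an objective
function $\phi$. Since the perturbations are summable, the new iterates still
converge to some $y\in C$. The \emph{guarantee question}
\cite[Problem 2]{CL} asks when $\phi(y)\le\phi(x)$. Censor and Levy
\cite[Section 5]{CL} also asked for an estimate of how much smaller $\phi(y)$ is.
This is essential to the method, since the bare inequality can be obtained by not
perturbing at all.

Earlier work contains a strict Fej\'er monotonicity theorem \cite{CZ}, an
analysis by concentration of measure \cite{CL}, and a condition under which
gradient perturbations fail \cite{BCMWW}. Barshad and Censor introduced the
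General Dynamic String-Averaging (GDSA) method for the inconsistent case in
\cite{GDSA}. In \cite{BC} they ran the perturbed and the unperturbed algorithms
side by side and showed, assuming strong convergence, that failure of the
guarantee makes the distance between the two runs decrease from some point on.
This gave sufficient conditions which cannot be checked during the run, together
with heuristic step-size rules aimed at them. It raises the question of what a
rule can really guarantee if it may watch the unperturbed run and evaluate the
operators wherever it likes.

We answer this question for GDSA problems in $\R^n$ with a $\limsup$-admissible
control, a nonempty bounded target set $C$, a convex $\phi$, and input operators
that are accessible only through evaluations. The \emph{available gain} is
$\Delta:=\phi(x)-\min_C\phi$. Let $\psi\ge0$ be nondecreasing, with
$\psi(t)\le\kappa t$ for some $\kappa<1$. Our main result,
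Theorem \ref{thm:main}, states that the inequality
\[
\phi(y)\le\phi(x)-\psi(\Delta)
\]
can be guaranteed on all these problems
\begin{itemize}
\item by summable negative subgradient steps if and only if $\psi=0$;
\item by summable perturbations in arbitrary directions if and only if
$\psi(t)=O(t^2)$ as $t\downarrow0$;
\item by a convergent method of any form if and only if $\psi(t)=o(t)$ as
$t\downarrow0$.
\end{itemize}
If the subgradient step-sizes must be positive, as in \cite{BC}, then no rule for
choosing them guarantees even $\phi(y)\le\phi(x)$. Freeing the directions removes
this obstacle and gives a quadratic gain. No method which always converges to a
point of $C$ can secure a fixed fraction of the available gain.

The last fact has a consequence outside the SM. In hierarchical minimization,
penalization methods are known to approach a bounded solution set
\cite{Cabot,Solodov}. Convergence of the iterates themselves is known under
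additional hypotheses, such as strong convexity \cite{Yamada} or a growth
condition tied to the penalty parameters \cite{AC}. Zhang et al.\ \cite{ZCXZ}
showed that zero-respecting first-order methods have no finite complexity bound
for approximating the optimal value, which does not exclude convergence.
Theorem \ref{thm:dim} excludes it: for $n\ge3$, no first-order method converges
to a solution of every problem of minimizing a linear function over the nonempty
bounded set of minimizers of a convex function with Lipschitz gradient. For
$n\le2$ such a method exists. Thus, in this generality, whoever insists on
convergent iterates has to accept less than optimality, as the SM does.

Our negative results combine the resisting oracles of \cite{NY}, the
diagonalization against limiting procedures which goes back to Gold \cite{Gold},
and the classical interpolation of nested convex sets by sublevel sets of a convex
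function (see \cite{BP} and its references). Related computability questions for
fixed point sets are studied in \cite{Neumann}. Here the evaluations are exact,
so a method could certify that a point lies in $C$. We prevent this by placing
$C$ in a hyperplane which the method never hits. Our positive results use the
rectifiability of self-contracted sequences \cite{DDDL} and the Steiner point,
whose use for following nested convex sets comes from \cite{BKLLS}.

These are worst-case results over a class with no uniform error bound. They do
not preclude stronger guarantees on smaller classes, such as polyhedral problems.
The summable perturbations that we construct are expensive to compute and need
not be descent directions. For the gains $o(t)$, given a bound on the diameter
of $C$, we also provide a simple algorithm with nonsummable steps, whose iteration
costs two GDSA steps and one subgradient.

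Section \ref{sec:pre} fixes the setting. The sufficient conditions are proved in
Section \ref{sec:suf} and the necessary ones in Section \ref{sec:nec}.
Section \ref{sec:con} treats exact minimization and the simple algorithm.

\section{Preliminaries}\label{sec:pre}

We let $\N=\{0,1,\dots\}$ and use the following notation in the Euclidean space
$\R^n$.
\begin{itemize}
\item $Id$ is the identity, and $\Fix T$ is the fixed point set of an operator $T$.
\item $P_K$, $d(\cdot,K)$ and $\sigma_K(e):=\sup_{z\in K}\langle e,z\rangle$ are the
metric projection, the distance function and the support function of a nonempty
closed convex set $K$.
\item $d_H$ is the Hausdorff distance, and $\partial\phi$ is the subdifferential
of $\phi$.
\item A sequence $\{a^j\}$ has \emph{finite length} if
$\sum_j\|a^{j+1}-a^j\|<\infty$.
\end{itemize}

An operator $U$ is \emph{firmly nonexpansive} if
$\|Uu-Uv\|^2\le\langle Uu-Uv,u-v\rangle$ for all $u,v$. Its
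\emph{$\alpha$-relaxation} is $Id+\alpha(U-Id)$.

We recall the setting of \cite{GDSA,BC}. Each \emph{input operator} $U_i$,
$i=1,\dots,m$, is an $\alpha_i$-relaxation of a firmly nonexpansive operator on
$\R^n$, with $\alpha_i\in(0,2]$. Each \emph{output operator} $V_k$, $k\in\N$, is a
convex combination of compositions (``strings'') of $q_k$ input operators, where
$\mathcal M:=\max_kq_k<\infty$. Put
\[
\rho:=\min\Big\{1,\ \mathcal M^{-1}\min_i\frac{2-\alpha_i}{\alpha_i}\Big\},\qquad
T_k:=Id+\lambda_k(V_k-Id),\qquad C:=\bigcap_{k\in\N}\Fix T_k,
\]
where $\lambda_k\in[\varepsilon,1+\rho-\varepsilon]$ and $\varepsilon>0$. The
sequence $\{V_k\}$ is \emph{$\limsup$-admissible} if, for every operator $V$
occurring in it, there is $M_V$ such that $V$ occurs among any $M_V$ consecutive
terms. No common fixed point of the $U_i$ is assumed.

\begin{defn}
An \emph{admissible problem} consists of the above data, with $\{V_k\}$
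$\limsup$-admissible and $C$ nonempty and bounded, a point $x^0\in\R^n$, and a
convex function $\phi:\R^n\to\R$.
\end{defn}

\begin{alg}[GDSA, {\cite[Algorithm 4.5]{GDSA}}]\label{alg:basic}
Starting from $x^0$, set $x^{k+1}:=T_kx^k$.
\end{alg}

\begin{alg}[Superiorized GDSA, {\cite[Algorithm 5.1]{GDSA}}]\label{alg:sup}
Starting from $y^0:=x^0$, set
\[
y^{k+1}:=T_k\Big(y^k+\sum_{i=1}^{N_k}\beta_{k,i}v^{k,i}\Big),\qquad
\beta_{k,i}\ge0,\qquad \sum_{k=0}^\infty\sum_{i=1}^{N_k}\beta_{k,i}<\infty .
\]
Here $-v^{k,i}$ is a normalized subgradient of $\phi$ at
$y^k+\sum_{j<i}\beta_{k,j}v^{k,j}$, and $v^{k,i}:=0$ if that point minimizes $\phi$.
\end{alg}

Unlike \cite{GDSA,BC}, we allow step-sizes equal to zero.

\begin{thm}[{\cite[Lemma 4.7 and Theorem 4.8]{GDSA}}]\label{thm:GDSA}
In an admissible problem, every $T_k$ is nonexpansive. If $\sum_k\|e^k\|<\infty$,
then every sequence satisfying $y^{k+1}=T_k(y^k+e^k)$ converges to a point of $C$.
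\end{thm}

The first assertion, applied with $\varepsilon/2$, shows that the
$(\lambda_k+\varepsilon/2)$-relaxation of $V_k$ is nonexpansive. Since $T_k$ is a
convex combination of this relaxation and $Id$, and $\lambda_k\le2$, we have
\begin{equation}\label{eq:sqne}
\|T_ku-z\|^2\le\|u-z\|^2-\tfrac{\varepsilon}{4}\|T_ku-u\|^2
\qquad(u\in\R^n,\ z\in C).
\end{equation}
Throughout the paper,
\[
x:=\lim_kx^k,\qquad \phi_*:=\min_C\phi,\qquad \Delta:=\phi(x)-\phi_* .
\]

\begin{defn}\label{def:method}
A \emph{method} is given all the data of a problem except the input operators,
and produces points $y^0,y^1,\dots$. Before producing each point, it may evaluate
input operators exactly at finitely many points. Each of its choices is an
arbitrary function of the given data, the earlier answers and a random seed. We
require only that, for each fixed problem, the choices be measurable in the seed.
The method is
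\begin{enumerate}
\item a \emph{subgradient superiorization} if it follows Algorithm \ref{alg:sup},
choosing the numbers $N_k$ and $\beta_{k,i}$ and the subgradients;
\item a \emph{summable superiorization} if $y^0=x^0$ and
$y^{k+1}=T_k(y^k+e^k)$, with vectors $e^k$ of its choice satisfying
$\sum_k\|e^k\|<\infty$;
\item \emph{convergent} if $\{y^k\}$ converges to a point $y\in C$.
\end{enumerate}
These properties must hold almost surely on every problem of the family under
discussion. By default this is the family of all admissible problems.
\end{defn}

Each of the three classes is contained in the next, by Theorem \ref{thm:GDSA}.

\begin{defn}
A \emph{gain function} is a nondecreasing $\psi:[0,\infty)\to[0,\infty)$ such that
$\psi(t)\le\kappa t$ for all $t\ge0$ and some $\kappa\in(0,1)$. A convergent
method \emph{guarantees} $\psi$ if $\phi(y)\le\phi(x)-\psi(\Delta)$ almost surely
on every problem of the family.
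\end{defn}

We need two facts from convex geometry. A sequence $\{a^j\}$ is
\emph{self-contracted} if $\|a^j-a^l\|\le\|a^i-a^l\|$ whenever $i\le j\le l$.

\begin{thm}[\cite{DDDL}; see also \cite{BD}]\label{thm:sc}
Every bounded self-contracted sequence in a Euclidean space has finite length.
\end{thm}

Let $\mu$ be the uniform probability measure on the unit sphere of $\R^n$. The
\emph{Steiner point} of a nonempty compact convex set $K$ is
\begin{equation}\label{eq:st}
\St(K):=n\int\sigma_K(e)\,e\,d\mu(e).
\end{equation}
It belongs to $K$; see \cite{Schneider}.

\section{Sufficient conditions for a guaranteed gain}\label{sec:suf}

We move from the unperturbed limit part of the way toward a nearly optimal point.
Neither point is known at any finite time, so we need approximations whose total
movement can be controlled. Fix an admissible problem and $\kappa\in(0,1)$. In
this section, ``can be constructed'' means that each term is found
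deterministically after finitely many evaluations.

\begin{lem}\label{lem:outer}
Compact convex polytopes $Z_0\supset Z_1\supset\cdots$ with $\bigcap_jZ_j=C$ can be
constructed.
\end{lem}

\begin{proof}
Enumerate the pairs $(p,k)\in\mathbb Q^n\times\N$. The set
$\{z\mid\|T_kp-z\|\le\|p-z\|\}$ is a closed half-space or $\R^n$, and it contains
$C$. If $T_kz\ne z$, then $z$ lies outside this set for all $p$ close enough to
$z$. Hence the successive finite intersections of these sets decrease to $C$. If
all of them were unbounded, then their nested recession cones would share a unit
vector, and $C$ would be unbounded. Start the numbering at the first bounded one.
\end{proof}

\begin{lem}\label{lem:sub}
A subsequence $u^j=x^{k_j}$ of finite length can be constructed.
\end{lem}

\begin{proof}
Put $k_0:=0$ and $k_1:=1$. For $l\ge2$, let $k_l$ be the first $k>k_{l-1}$ with
\[
\|u^{j+1}-x^k\|^2\le\|u^j-x^k\|^2+4^{-l}\qquad(j=0,\dots,l-2).
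\]
It exists, because $x^k\to x\in C$ and $\|u^{j+1}-x\|\le\|u^j-x\|$. For $l\ge j+2$,
\[
(2^{-j}-2^{-l})^2-(2^{-j-1}-2^{-l})^2\ge4^{-j-1}\ge4^{-l}.
\]
Therefore the points $a^j:=(u^j,2^{-j})\in\R^{n+1}$ satisfy
$\|a^{j+1}-a^l\|\le\|a^j-a^l\|$ for $l\ge j+2$, and trivially for $l=j+1$. They
form a bounded self-contracted sequence, and Theorem \ref{thm:sc} applies.
\end{proof}

Define
\begin{gather*}
\phi_j:=\min_{Z_j}\phi,\qquad
\Delta_j:=\max\{\phi(u^j)-\phi_j,0\}+2^{-j},\qquad
\ell_j:=\phi_j+(1-\kappa)\Delta_j,\\
L_j:=\{z\in Z_j\mid\phi(z)\le\ell_j\},\qquad z^j:=\St(L_j).
\end{gather*}
The sets $L_j$ need not be nested. The next lemma shows that the weights
$\Delta_j$ compensate for this.

\begin{lem}\label{lem:steiner}
We have $\phi_j\to\phi_*$ and $\Delta_j\to\Delta$. The sequences $\{\Delta_j\}$ and
$\{\Delta_jz^j\}$ have finite length.
\end{lem}

\begin{proof}
By compactness, $\phi_j$ increases to $\phi_*$, so $\Delta_j\to\Delta$. Since
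$\phi$ is Lipschitz on bounded sets, Lemma \ref{lem:sub} shows that $\{\Delta_j\}$
and $\{\ell_j\}$ have finite length.

Let $R:=\max_{z\in Z_0}\|z\|$. If $\ell_{j+1}\le\ell_j$, then $L_{j+1}\subset L_j$.
Otherwise, let $b$ minimize $\phi$ on $Z_j$ and put
\[
t:=\frac{\ell_{j+1}-\ell_j}{\ell_{j+1}-\phi_j}
\le\frac{\ell_{j+1}-\ell_j}{(1-\kappa)\Delta_j}.
\]
By convexity, $(1-t)a+tb\in L_j$ for every $a\in L_{j+1}$. In both cases, every
unit vector $e$ satisfies
\[
\Delta_j\big(\sigma_{L_{j+1}}(e)-\sigma_{L_j}(e)\big)
\le\frac{2R}{1-\kappa}\,|\ell_{j+1}-\ell_j| .
\]
For $g_j(e):=\Delta_j\sigma_{L_j}(e)$ this gives
\[
g_{j+1}(e)-g_j(e)\le c_j:=R|\Delta_{j+1}-\Delta_j|
+\frac{2R}{1-\kappa}\,|\ell_{j+1}-\ell_j| ,
\]
and hence $|g_{j+1}(e)-g_j(e)|\le2c_j+g_j(e)-g_{j+1}(e)$. Summing, we get
\[
\sum_j|g_{j+1}(e)-g_j(e)|\le2\sum_jc_j+2R\sup_j\Delta_j<\infty .
\]
The bound does not depend on $e$, so the result follows from \eqref{eq:st}.
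\end{proof}

\begin{thm}\label{thm:suf}
Let $\psi$ be a gain function.
\begin{enumerate}
\item If $\psi(t)=o(t)$ as $t\downarrow0$, then some deterministic convergent
method guarantees $\psi$.
\item If $\psi(t)=O(t^2)$ as $t\downarrow0$, then some deterministic summable
superiorization guarantees $\psi$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\psi(t)\le\kappa t$. Suppose that $\theta:[0,\infty)\to[0,1]$ satisfies
\begin{equation}\label{eq:theta}
\theta\text{ is continuous},\qquad\theta(0)=0,\qquad
\psi(t)\le\kappa\,\theta(t)\,t\quad(t\ge0).
\end{equation}
Set $p^j:=u^j+\theta(\Delta_j)(z^j-u^j)$. If $\Delta=0$, then $p^j\to p:=x$. If
$\Delta>0$, then Lemma \ref{lem:steiner} shows that $z^j$ converges to some $z$.
Since $z^j\in L_j$, we have $z\in C$ and
$\phi(z)\le\phi_*+(1-\kappa)\Delta=\phi(x)-\kappa\Delta$. Then
$p^j\to p:=x+\theta(\Delta)(z-x)$. In both cases, by convexity,
\begin{equation}\label{eq:p}
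p\in C,\qquad\phi(p)\le\phi(x)-\kappa\,\theta(\Delta)\Delta\le\phi(x)-\psi(\Delta).
\end{equation}

\textit{(i)} Take
\begin{equation}\label{eq:theta2}
\theta(t):=\sup_{s>0}\ \min\Big\{1,\frac ts\Big\}\frac{\psi(s)}{\kappa s}.
\end{equation}
This function is nondecreasing and $\theta(t)/t$ is nonincreasing, so it is
continuous on $(0,\infty)$. It tends to $0$ as $t\downarrow0$, because $\psi(s)/s$
is bounded and tends to $0$ as $s\downarrow0$. The choice $s=t$ completes
\eqref{eq:theta}. The method produces $y^j:=p^j$.

\textit{(ii)} Now $\theta(t):=\min\{1,Kt\}$ satisfies \eqref{eq:theta} for large
$K$, and
\[
p^j=u^j+\min\{K,\Delta_j^{-1}\}\,(\Delta_jz^j-\Delta_ju^j).
\]
Finite length is preserved by sums, products and Lipschitz maps. By
Lemmas \ref{lem:sub} and \ref{lem:steiner}, $\{p^j\}$ has finite length. Put
$p^{-1}:=x^0$, $S_0:=Id$, $S_{k+1}:=T_kS_k$ and
\[
e^k:=S_kp^k-S_kp^{k-1}.
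\]
Then $\|e^k\|\le\|p^k-p^{k-1}\|$ is summable. By induction, the sequence with
$y^0=x^0$ and $y^{k+1}=T_k(y^k+e^k)$ is $y^k=S_kp^{k-1}$. Since $S_kp=p$, we have
$\|y^k-p\|\le\|p^{k-1}-p\|\to0$, and \eqref{eq:p} completes the proof.
\end{proof}

\section{Necessary conditions for a guaranteed gain}\label{sec:nec}

We construct inconsistent problems whose target set can be made smaller, after any
finite time, without changing the answers which the method has received.

Write points of $\R^4$ as $(s,h,w,\tau)$. We call $(s,h)$ the \emph{planar part}
and $\tau$ the \emph{level} of such a point. Let $S:=[-1,1]^2$. A \emph{code} is a
sequence $c=\{(Q_j,I_j)\}_{j\in\N}$ in which
\begin{itemize}
\item $S\supset Q_0\supset Q_1\supset\cdots$ are nonempty compact convex sets;
\item $I_0=[0,1]$, and $I_{j+1}$ is the second or the fourth of the five equal
closed subintervals of $I_j$.
\end{itemize}
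Let $Q(c):=\bigcap_jQ_j$, and let $w(c)$ be the common point of the $I_j$.
Different sequences of intervals give different numbers $w(c)$. Define
\[
K_j:=\big(Q_j+\tfrac12\,5^{-j}S\big)\times I_j\subset\R^3,\qquad
\gamma_j:=125^{-j^2},\qquad\tau_j:=\sum_{i\ge j}\gamma_i .
\]
For $\tau=(1-t)\tau_j+t\tau_{j+1}$ with $t\in[0,1]$, put
$K(\tau):=(1-t)K_j+tK_{j+1}$. Put also
$K(0):=\bigcap_jK_j=Q(c)\times\{w(c)\}$. Each $K(\tau)$ is the product of a planar
compact convex set $Q_\tau^c\supset Q(c)$ and an interval. Finally, let
\[
E:=\{(p,\tau)\mid0\le\tau\le\tau_0,\ p\in K(\tau)\},\qquad H:=\R^3\times\{-1\}.
\]

\begin{lem}\label{lem:E}
The set $E$ is compact and convex. If $P_E(p,\xi)=(q,\tau)$, then:
\begin{enumerate}
\item The planar part of $q$ is the projection of the planar part of $p$ onto
$Q^c_\tau$.
\item If $p\notin K(0)$, then $\tau>0$.
\item If $\tau>\tau_J$, then $P_E(p,\xi)$ is the same for all codes which agree
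with $c$ up to the index $J$.
\end{enumerate}
\end{lem}

\begin{proof}
The set $K_j$ contains the closed $5^{-j-1}$-neighborhood of $K_{j+1}$, and the
diameter of $K_0$ is less than $5$. For a unit vector $e$, therefore,
\[
5^{-j-1}\le\sigma_{K_j}(e)-\sigma_{K_{j+1}}(e)\le5 .
\]
The function $\tau\mapsto\sigma_{K(\tau)}(e)$ is continuous on $[0,\tau_0]$ and
affine on each $[\tau_{j+1},\tau_j]$. Its slope on this interval is at most
$5/\gamma_j$, and its slope on $[\tau_{j+2},\tau_{j+1}]$ is at least
$5^{-j-2}/\gamma_{j+1}\ge5/\gamma_j$. So it is concave. The set $E$ is bounded and
is described by $0\le\tau\le\tau_0$ and the inequalities
$\langle e,p\rangle\le\sigma_{K(\tau)}(e)$. Hence it is compact and convex.

\textit{(i)} We have $q=P_{K(\tau)}p$, and $K(\tau)$ is a product.

\textit{(ii)} Suppose that $\tau=0$. Then $q\ne p$. With $e:=(p-q)/\|p-q\|$, the
point $(q+5^{-j-1}e,\tau_j)$ lies in $E$ for each $j$. The variational inequality
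of the projection gives $5^{-j-1}\|p-q\|+\xi\tau_j\le0$. This is false for large
$j$, since $5^j\tau_j\to0$.

\textit{(iii)} The sets $E$ of all these codes coincide at levels greater than
$\tau_J$. Thus $(q,\tau)$ is a locally nearest point to $(p,\xi)$ in each of them,
and by convexity it is the nearest point.
\end{proof}

Fix $a>0$. The problem $\mathcal P(c)$ is given by
\[
U_1:=P_E,\qquad U_2:=P_H,\qquad T_k=V_k:=U_2U_1,\qquad x^0:=(0,0,0,-1),\qquad
\phi:=ah .
\]
It is inconsistent, as $E\cap H=\emptyset$. The function
\begin{equation}\label{eq:f}
f(p):=\tfrac12\,d\big((p,-1),E\big)^2\qquad(p\in\R^3)
\end{equation}
is convex, its gradient is $1$-Lipschitz, and its set of minimizers is $K(0)$.
Since $T_k(p,-1)=(p-\nabla f(p),-1)$, the target set is
\[
C(c)=Q(c)\times\{w(c)\}\times\{-1\}.
\]
So $\mathcal P(c)$ is admissible. Only $U_1$ depends on $c$.

Fix a method. We may assume that it computes $x^k$ before producing $y^k$. Its
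\emph{run up to time $k$} consists of all its evaluations and choices until $y^k$
is produced. We call $c$ \emph{undetected} if, almost surely, the method running
on $\mathcal P(c)$ never evaluates $U_1$ at a point with third coordinate $w(c)$.

\begin{lem}\label{lem:hide}
\begin{enumerate}
\item Given all the sets $Q_j$ and finitely many initial intervals, the remaining
intervals can be chosen so that the code is undetected.
\item Let $c$ be undetected, $k\in\N$ and $\eta>0$. For all large $J$ there is an
event of probability at least $1-\eta$ on which the run up to time $k$ is the same
for all codes which agree with $c$ up to the index $J$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{(i)} Consider the uncountably many codes with the prescribed data. Let
$B_c(J,r)$ be the event that, on $\mathcal P(c)$, the $r$-th evaluation of $U_1$ is
made at a point with third coordinate $w(c)$, and all earlier answers of $U_1$
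have levels greater than $\tau_J$. Suppose that $c$ is not undetected. By
Lemma \ref{lem:E}(ii), the answers preceding the first evaluation with third
coordinate $w(c)$ have positive levels. Hence some $B_c(J,r)$ has positive
probability.

Let $c'\ne c$ be another of these codes, agreeing with $c$ up to the index $J$. On
$B_c(J,r)$, Lemma \ref{lem:E}(iii) shows inductively that the first $r$ evaluation
points are the same for $c$ and $c'$. As $w(c)\ne w(c')$, the events $B_c(J,r)$
and $B_{c'}(J,r)$ are disjoint. So, for fixed $J$, $r$ and $I_0,\dots,I_J$, only
countably many of these events have positive probability. It follows that all but
countably many of the codes are undetected.

\textit{(ii)} By Lemma \ref{lem:E}(ii), the finitely many answers of $U_1$ up to
time $k$ almost surely have positive levels. For large $J$, all these levels
exceed $\tau_J$ with probability at least $1-\eta$. Apply Lemma \ref{lem:E}(iii).
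\end{proof}

Our first application is an alternative which holds for every step-size rule.

\begin{thm}\label{thm:grad}
For each $a>0$ and each subgradient superiorization on the problems
$\mathcal P(c)$, at least one of the following holds.
\begin{enumerate}
\item On some $\mathcal P(c)$ with $\Delta=a$, all step-sizes vanish almost surely.
\item On some $\mathcal P(c)$, we have $\phi(y)>\phi(x)$ with positive probability.
\end{enumerate}
\end{thm}

\begin{proof}
We use only codes in which each $Q_j$ is one of the sets
\[
A_0:=\{0\le s\le1,\ -s\le h\le1\}\ \supset\
A_1:=\{0\le s\le1,\ s^2/2\le h\le1\}.
\]
By Lemma \ref{lem:E}(i), the planar part of $x^k$ is always $(0,0)$, so
$\phi(x)=0$. Let $(s_k,h_k)$ be the planar part of $y^k$, and let
$\beta_k:=\sum_i\beta_{k,i}$. Then $(s_{k+1},h_{k+1})$ is the projection of
$(s_k,h_k-\beta_k)$ onto a set
\[
A=(1-t)A_0+tA_1+rS,\qquad t\in[0,1],\quad r\in[0,\tfrac12].
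\]

We first examine one such projection. Let $(s',h')=P_A(s,h)$, where $s\ge0$ and
$h\le1$, and put $\nu=(\nu_1,\nu_2):=(s-s',h-h')$. Then
$(s',h')=(1-t)a^0+ta^1+rb$, where $a^0$, $a^1$ and $b$ maximize
$\langle\nu,\cdot\rangle$ on $A_0$, $A_1$ and $S$, respectively. If $\nu_2>0$, then
all three points have ordinate $1$, and we obtain the contradiction $h>h'\ge1$. If
$\nu_2<0$, then they lie on the lower boundaries, and $h'\le1/2$. Thus
\begin{equation}\label{eq:h}
h\le h'\le1 .
\end{equation}
If $\nu_1\le0$, then $s'\ge s$. If $\nu_1>0$, then $a^0$ and $b$ have abscissa $1$,
and $a^1$ has abscissa $\min\{1,\nu_1/|\nu_2|\}$, read as $1$ when $\nu_2=0$. In
this case either $s'\ge1$ or $s-s'\le s'(h'-h)$. In all cases,
\begin{equation}\label{eq:s}
\min\{1,s'\}\ge\frac{\min\{1,s\}}{1+h'-h}.
\end{equation}
By induction, \eqref{eq:h} and \eqref{eq:s} apply at every iteration. The
nonnegative numbers $h_{k+1}-h_k+\beta_k$ have sum at most $1+\sum_k\beta_k$. Hence
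\begin{equation}\label{eq:irrev}
\lim_ls_l\ge\min\{1,s_k\}\exp\Big(-1-\sum_{j=0}^\infty\beta_j\Big)\qquad(k\in\N).
\end{equation}

Choose an undetected code $c$ with $Q_j=A_0$ for all $j$. Here $t=0$ and
$\Delta=a$. Consider a run in which $s_k=0$ for all $k$. Then $\nu_1=0$ at every
iteration. Also $\nu_2=0$, because $\nu_2<0$ would give $a^0=(1,-1)$ and
$s'\ge1-r>0$. The planar part of $y$ is therefore $(0,-\sum_k\beta_k)$. It lies in
$A_0$, so all step-sizes vanish.

Consequently, if (i) fails, then there is $k$ such that $s_k>0$ with positive
probability. Take $J$ large, and define $c'$ by replacing $Q_j$ with $A_1$ for all
$j>J$. By Lemma \ref{lem:hide}(ii), $s_k>0$ with positive probability on
$\mathcal P(c')$ too. On this event, \eqref{eq:irrev} shows that the planar part
of $y$ is a point of $A_1$ with $s>0$. Hence $\phi(y)\ge as^2/2>0=\phi(x)$.
\end{proof}

In the problem $\mathcal P(c')$ above, the unperturbed limit is optimal, and the
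harm comes from steps taken before the method could know this. Next we change the
target set infinitely many times.

\begin{thm}\label{thm:nec}
Let $a=1$. Suppose that a convergent method guarantees a gain function $\psi$ on
the problems $\mathcal P(c)$. Then $\psi(t)=o(t)$ as $t\downarrow0$. If the method
is a summable superiorization on these problems, then $\psi(t)=O(t^2)$ as
$t\downarrow0$.
\end{thm}

\begin{proof}
Let $\delta_i>0$ satisfy $\sum_i\delta_i\le1/10$. Put $b_0:=0$,
$b_{i+1}:=b_i+\delta_i+\delta_{i+1}$ and
\[
A_i:=\{(s,h)\mid|s|\le1,\ b_i+(-1)^i\delta_is\le h\le1\},\qquad
\zeta_i:=\frac{\psi(\delta_i/2)}{\delta_i}.
\]
The lower edges of these sets tilt in alternate directions. We have $b_i\le1/5$ and
\begin{equation}\label{eq:A}
S\supset A_i\supset A_{i+1},\qquad d_H(A_i,A_{i+1})\le2(\delta_i+\delta_{i+1}).
\end{equation}
We write $s(u)$ for the first coordinate of a point $u$.

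\emph{Step 1: a gain forces a horizontal displacement.} Let $Q(c)=A_i$. The planar
parts of the $x^k$ start at $(0,0)\notin\operatorname{int}A_i$ and are obtained by
projections onto closed convex sets containing $A_i$. Such a projection never
moves a point into $\operatorname{int}A_i$ from outside it, and never increases
the distance to $(0,b_i)\in A_i$. So the planar part of $x$ is a boundary point of
$A_i$ within distance $1/5$ of $(0,b_i)$. It therefore lies on the lower edge, and
\[
\phi(x)=b_i+(-1)^i\delta_is(x),\qquad
\Delta=\delta_i\big(1+(-1)^is(x)\big)\ge\delta_i/2 .
\]
Since $\phi(y)\ge b_i+(-1)^i\delta_is(y)$, the guarantee implies that, almost surely,
\begin{equation}\label{eq:side}
(-1)^i\big(s(x)-s(y)\big)\ge\zeta_i .
\end{equation}

\emph{Step 2: one problem on which all these displacements occur.} We construct
undetected codes $c_i$ and strictly increasing sequences $\{k_i\}$ and $\{J_i\}$
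in $\N$. Let $c_0$ be undetected, with $Q_j=A_0$ for all $j$. Given $c_i$, denote
the two limits on $\mathcal P(c_i)$ by $\bar x_i$ and $\bar y_i$. Choose $k_i$ so
large that, on this problem,
\begin{equation}\label{eq:close}
\|x^{k_i}-\bar x_i\|\le2^{-i}\quad\text{and}\quad\|y^{k_i}-\bar y_i\|\le2^{-i}
\end{equation}
with probability at least $1-2^{-i}$. Choose $J_i$ by Lemma \ref{lem:hide}(ii),
with $k=k_i$ and $\eta=2^{-i}$. By Lemma \ref{lem:hide}(i), there is an undetected
code $c_{i+1}$ which agrees with $c_i$ up to the index $J_i$ and has
$Q_j=A_{i+1}$ for $j>J_i$.

Let $c_\infty$ be the code which agrees with $c_i$ up to the index $J_i$ for every
$i$. From now on, $x^k$ and $y^k$ refer to $\mathcal P(c_\infty)$. By the
Borel--Cantelli lemma, the following holds almost surely for all large $i$: the
runs on $\mathcal P(c_\infty)$ and $\mathcal P(c_i)$ coincide up to time $k_i$, and
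\eqref{eq:close} holds. Put $D_i:=s(x^{k_i})-s(y^{k_i})$. Since $Q(c_i)=A_i$,
inequality \eqref{eq:side} gives $(-1)^iD_i\ge\zeta_i-2^{1-i}$. Thus, for all
large $i$,
\begin{equation}\label{eq:osc}
|D_{i+1}-D_i|\ge\zeta_i-2^{2-i}.
\end{equation}

\emph{Step 3: convergent methods.} Both sequences converge on
$\mathcal P(c_\infty)$, so \eqref{eq:osc} forces $\zeta_i\to0$. If $\psi(t)/t$ did
not tend to $0$, we could choose the $\delta_i$ with $\inf_i\zeta_i>0$. This proves
the first assertion.

\emph{Step 4: summable superiorizations.} We have
$|w(c_i)-w(c_{i+1})|\le5^{-J_i}\le2^{-i}$. By \eqref{eq:A} and \eqref{eq:close},
for large $i$ there is $z\in C(c_{i+1})$ with
\[
\|y^{k_i}-z\|\le r_i:=2^{1-i}+2(\delta_i+\delta_{i+1}).
\]
Up to time $k_{i+1}$, the run is also a run on $\mathcal P(c_{i+1})$, whose
operators are nonexpansive and fix $z$. Hence
\[
\|y^{k_{i+1}}-y^{k_i}\|\le\|y^{k_{i+1}}-z\|+r_i
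\le2r_i+\sum_{k=k_i}^{k_{i+1}-1}\|e^k\|.
\]
In the same way, $\|x^{k_{i+1}}-x^{k_i}\|\le2r_i$. So $\{D_i\}$ has finite length,
and \eqref{eq:osc} forces $\sum_i\zeta_i<\infty$.

Suppose that $\psi(t)\ne O(t^2)$. For $l\in\N$, choose $0<t_l\le2^{-l}/100$ with
$\psi(t_l)\ge2^lt_l^2$, and an integer $n_l$ with
$2^{-l}/200\le n_lt_l\le2^{-l}/100$. Let $\{\delta_i\}$ list each number $2t_l$
exactly $n_l$ times. Then $\sum_i\delta_i\le1/25$, whereas
\[
\sum_i\zeta_i=\sum_ln_l\frac{\psi(t_l)}{2t_l}\ge\sum_l2^{l-1}n_lt_l
\ge\sum_l\frac1{400}=\infty .
\]
This contradiction proves the second assertion.
\end{proof}

We can now give the answer to the quantitative guarantee question.

\begin{thm}\label{thm:main}
Let $\psi$ be a gain function. On the family of all admissible problems, $\psi$ is
guaranteed by
\begin{enumerate}
\item some subgradient superiorization if and only if $\psi=0$;
\item some summable superiorization if and only if $\psi(t)=O(t^2)$ as $t\downarrow0$;
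\item some convergent method if and only if $\psi(t)=o(t)$ as $t\downarrow0$.
\end{enumerate}
In each case a deterministic method suffices. The conditions remain necessary on
the family of alternating projection problems for a compact convex set and a
hyperplane disjoint from it in $\R^4$, with linear objective functions. On this
family, no subgradient superiorization with positive step-sizes guarantees
$\psi=0$.
\end{thm}

\begin{proof}
Assertions (ii) and (iii) follow from Theorems \ref{thm:suf} and \ref{thm:nec}.
Zero step-sizes guarantee $\psi=0$. If $\psi(a)>0$ for some $a$, then both
alternatives of Theorem \ref{thm:grad} contradict the guarantee. If the step-sizes
are positive, then the second alternative of that theorem must hold.
\end{proof}

\section{Consequences for exact minimization and for practice}\label{sec:con}

Theorem \ref{thm:nec} restricts all convergent methods, including those designed
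for constrained minimization. In the next theorem, a method knows $\phi$ and
evaluates a single operator $T$, in the manner of Definition \ref{def:method}.

\begin{thm}\label{thm:dim}
Consider the problems of minimizing a convex $\phi:\R^n\to\R$ over $C=\Fix T$, where
$T$ is firmly nonexpansive and $C$ is nonempty and bounded.
\begin{enumerate}
\item If $n\ge3$, then no method produces, on every such problem, a sequence which
converges almost surely to a solution. This remains true if $\phi$ is the second
coordinate, $T=Id-\nabla f$ for a convex $f$ with $1$-Lipschitz gradient, and the
method may also evaluate $f$.
\item If $n\le2$, then some deterministic method produces, on every such problem, a
sequence which converges to a solution.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{(i)} For $n=3$, take $f$ from \eqref{eq:f}. For $n>3$, add to it half the
squared norm of the remaining coordinates. The operator $Id-\nabla f$ is firmly
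nonexpansive because $P_E$ is, and one evaluation of $P_E$ gives both $f$ and
$\nabla f$. A method with the stated property would thus yield a convergent method
on the problems $\mathcal P(c)$ with $\phi(y)=\phi_*$. It would guarantee
$\psi(t)=t/2$, contrary to Theorem \ref{thm:nec}.

\textit{(ii)} The case $n=1$ reduces to $n=2$ by using the operator
$(u_1,u_2)\mapsto(Tu_1,0)$. We use the following form of Tikhonov regularization.
Let $X_j$ and $X$ be nonempty compact convex sets with $d_H(X_j,X)=O(\eta_j)$,
where $0<\eta_j\to0$. Let $a^j$ minimize $\phi+\sqrt{\eta_j}\,\|\cdot\|^2$ on
$X_j$, and let $\bar a$ be the minimizer of $\phi$ on $X$ of least norm. By local
Lipschitz continuity,
\[
\phi(a^j)+\sqrt{\eta_j}\,\|a^j\|^2\le\phi(\bar a)+\sqrt{\eta_j}\,\|\bar a\|^2+O(\eta_j),
\qquad\phi(a^j)\ge\phi(\bar a)-O(\eta_j).
\]
So $\phi(a^j)\to\phi(\bar a)$ and $\limsup_j\|a^j\|\le\|\bar a\|$, which gives
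$a^j\to\bar a$.

Construct $Z_j$ as in Lemma \ref{lem:outer}, with $T_k=T$. Then $d_H(Z_j,C)\to0$.
Let $B$ be a closed disk containing $Z_0$ in its interior. Let $Y_j\subset C$ be
the convex hull of the fixed points of $T$ among the first $j$ points of an
enumeration of $\mathbb Q^2$. If $Y_j$ has nonempty interior, put
\[
X_j:=Z_j,\qquad\eta_j:=d_H(Y_j,Z_j)+2^{-j}.
\]
Otherwise, take a line $\Lambda_j$ through two points of $Z_j$ at maximal distance,
and put
\[
X_j:=\Lambda_j\cap B,\qquad\eta_j:=\max_{z\in Z_j}d(z,\Lambda_j)+2^{-j}.
\]
The method produces $y^j:=P_{Z_j}a^j$, with $a^j$ as above.

If $C$ is a point, then $y^j\in Z_j$ converges to it. If $C$ has nonempty interior,
then the first rule eventually applies, and $d_H(X_j,C)\le\eta_j\to0$. Hence
$y^j=a^j$ converges to a solution. Otherwise $C$ is a nondegenerate segment of a
line $\Lambda$, and the second rule always applies. The two points defining
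$\Lambda_j$ approach the endpoints of $C$, so $\eta_j\to0$. Both endpoints lie
within $\eta_j$ of $\Lambda_j$, and $\Lambda$ meets the interior of $B$. Therefore
$d_H(X_j,\Lambda\cap B)=O(\eta_j)$. Thus $a^j$ converges to a minimizer $\bar a$ of
$\phi$ on $\Lambda\cap B$, and $y^j\to P_C\bar a$. For each $z\in C$, the point
$P_C\bar a$ lies between $\bar a$ and $z$, so $\phi(P_C\bar a)\le\phi(z)$.
\end{proof}

We finish with an inexpensive way of obtaining the gains in
Theorem \ref{thm:main}(iii). As in \cite{BC}, two runs proceed side by side. The
unperturbed run now determines part of the direction of the perturbation, and the
step-sizes are not summable. The result is a hybrid steepest descent method
\cite{Yamada} with a moving anchor.

\begin{alg}\label{alg:anchor}
Let $g:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and unbounded,
with $g(0)=0$, and let $G(r):=\int_0^rg$. Run Algorithm \ref{alg:basic} and,
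starting from $y^0:=x^0$, set
\[
y^{k+1}:=T_k(y^k+\beta_kv^k),\qquad\beta_k:=(k+1)^{-1}.
\]
Here $-v^k$ is a normalized subgradient of $\Phi_k:=\phi+G(\|\cdot-x^k\|)$ at
$y^k$, and $v^k:=0$ if $0\in\partial\Phi_k(y^k)$.
\end{alg}

\begin{thm}
On every admissible problem, Algorithm \ref{alg:anchor} converges to the unique
minimizer $y$ of $\Phi:=\phi+G(\|\cdot-x\|)$ on $C$. We have $\phi(y)\le\phi(x)$,
with strict inequality if $\Delta>0$. Given $D>0$ and a gain function with
$\psi(t)=o(t)$ as $t\downarrow0$, one can choose $g$ so that the algorithm
guarantees $\psi$ on all admissible problems with $\operatorname{diam}C\le D$.
\end{thm}

\begin{proof}
The function $\Phi$ is strictly convex and has compact sublevel sets, so $y$ is
well defined. Put $d_k:=\|y^k-y\|$, and note that $d_{k+1}\le d_k+\beta_k$. Fix
$\delta>0$, and choose $\eta>0$ so that the compact set
\[
N:=\{u\mid\Phi(u)\le\Phi(y)+\eta,\ \|u-y\|\ge\delta\}
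\]
does not meet $C$. We claim that there are $M\ge1$ and $r>0$ such that, for every
large $k$ with $d_k\ge\delta$,
\begin{equation}\label{eq:claim}
d_l^2\le d_k^2-r\beta_k\quad\text{for some }l\in\{k+1,\dots,k+M\}.
\end{equation}

Choose $r$ so that $\Phi(z)\le\Phi(y)+\eta/2$ whenever $\|z-y\|\le r$. Suppose first
that $\Phi(y^k)>\Phi(y)+\eta$. The segment from such a $z$ to $y^k$ contains a
point $u$ with $\Phi(u)=\Phi(y)+\eta$. Since $\Phi_k\to\Phi$ uniformly on compact
sets, $\Phi_k(z)<\Phi_k(u)$ for large $k$, uniformly in $z$ and $u$. Convexity
gives $\Phi_k(z)<\Phi_k(y^k)$. As in \cite[Lemma 3.1]{BC}, the subgradient
inequality at $z=y-rv^k$ yields $\langle v^k,y^k-y\rangle<-r$. Hence
$d_{k+1}^2\le d_k^2-2r\beta_k+\beta_k^2$, and \eqref{eq:claim} holds.

Suppose next that $y^k\in N$. By compactness, there are $b>0$ and finitely many
output operators such that each point of $N$ is moved by at least $b$ by one of
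them. Let $M$ be such that each of them occurs among any $M$ consecutive terms of
$\{V_k\}$. Then $\|T_jy^k-y^k\|\ge\varepsilon b$ for some $j\in\{k,\dots,k+M-1\}$.
Write $\tilde y^i:=y^i+\beta_iv^i$ and $r_i:=\|T_i\tilde y^i-\tilde y^i\|$. We have
\[
\varepsilon b\le r_j+2\|\tilde y^j-y^k\|\le2\sum_{i=k}^jr_i+2M\beta_k .
\]
For large $k$, one of these $r_i$ is at least $\varepsilon b/(4M)$. By
\eqref{eq:sqne} and the boundedness of $N$,
\[
d_{k+M}^2\le d_k^2-\frac\varepsilon4\Big(\frac{\varepsilon b}{4M}\Big)^2+O(\beta_k),
\]
and \eqref{eq:claim} holds again.

The sum of the $\beta_k$ along any increasing sequence of indices with gaps at
most $M$ diverges. So repeated use of \eqref{eq:claim}, starting from any large
$k$ with $d_k\ge\delta$, reaches an index $l$ with $d_l<\delta$. Until then the
distances stay at most $d_k+M\beta_k$. If $d_{k-1}<\delta$, this bound is at most
$\delta+(M+1)\beta_{k-1}$. Therefore $\limsup_kd_k\le\delta$, and $y^k\to y$.

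Let $z$ minimize $\phi$ on $C$, and let $D\ge\operatorname{diam}C$. For
$\vartheta\in[0,1]$,
\begin{equation}\label{eq:gain}
\phi(y)\le\Phi(y)\le\Phi\big(x+\vartheta(z-x)\big)
\le\phi(x)-\vartheta\Delta+G(\vartheta D).
\end{equation}
Since $G(0)=G'(0)=0$, this proves the second assertion. For the last one, take
$\theta$ from \eqref{eq:theta2} and define, for $\vartheta>0$,
\[
\pi(\vartheta):=\inf\big(\{t>0\mid\theta(t)\ge\vartheta\}\cup\{1\}\big),\qquad
g(\vartheta D):=\frac{1-\kappa}{D}\int_0^\vartheta\pi .
\]
The function $\pi$ is positive and nondecreasing, so $g$ is as required in
Algorithm \ref{alg:anchor}. For $\vartheta:=\theta(\Delta)\in(0,1]$ we have
$\pi(\vartheta)\le\Delta$, and hence
\[
G(\vartheta D)\le\vartheta D\,g(\vartheta D)\le(1-\kappa)\vartheta\Delta .
\]
This is trivial if $\theta(\Delta)=0$. Now \eqref{eq:gain} and \eqref{eq:theta}
give $\phi(y)\le\phi(x)-\psi(\Delta)$.
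\end{proof}

\end{document}
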